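\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{On Worst-Case Regret of Parametric Mismatch in Minimum Mean Square Error Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A minimum mean square error (MMSE) estimator tuned to a wrong channel gain
suffers an additional error, called regret. We determine the worst case of this
regret over all inputs of a given power in Gaussian noise. For the scalar
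channel, with relative gain error $\eps$ and signal-to-noise ratio $s$, the
worst regret per unit power is
$\eps^2+\min\{1,\eps^2\sqrt{1+\ln_+(1/s)}\}$ up to universal constants, for all
$\eps$ and $s$. For blocks of $d$ dependent symbols the square root becomes
$\sqrt{d+\ln_+(1/s)}$. This order is sharp for small mismatch, and the upper
bound extends to finite-impulse-response channels. For the scalar channel we
also determine the worst-case relative regret, and we find the optimal constant
in the $1/n$ decay of regret under blind channel estimation. The results replace
the asymptotic Fisher information bounds of Fozunbal, and they assume nothing
about the input beyond finite power.
\end{abstract}

\section{Introduction}
Suppose a receiver knows the statistics of a signal and of the Gaussian noise
that corrupts it, but has to guess the gain of the channel. It runs the MMSE
estimator designed for its guess, and it pays an additional error, the
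{\em regret}. If the guess is off by one percent, how large can the regret be?
For a Gaussian signal this is a short calculation. For a sparse or coded signal
the estimator may switch abruptly between distant values, and a small change of
gain moves the place where it switches.

Fozunbal \cite{F} studied this question as a first step toward blind
deconvolution. He bounded absolute and relative regret by the squared gain error
times a conditional Fisher information, and he deduced $1/n$ bounds for blind
channel estimation. Several issues remained open. The bounds contain a remainder
that is not quantified, so they give no guarantee at a fixed mismatch. No lower
bounds accompany them, and for a Gaussian input they are too large by a factor
of the order of the signal-to-noise ratio (SNR). The $1/n$ bounds presuppose an
unbiased channel estimator that attains the Cram\'er--Rao bound. Finally,
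finite-impulse-response (FIR) channels were left for future work.

We address each of these issues. Our main result, Theorem~\ref{th:abs}, gives
upper and lower bounds on the worst-case absolute regret in terms of the gain
error, the SNR, and the block length. In the scalar setting of \cite{F} the
bounds match, up to universal constants, for all parameter values. The upper
bound carries over to FIR channels. We then find the worst-case relative regret.
We also give a blind procedure whose absolute regret has the best possible
leading constant.

Related work mostly treats a mismatched prior. Verd\'u \cite{V} identified the
integral of regret over SNR with a relative entropy. At a fixed SNR, Jiang and
Zhang \cite{JZ} bounded the regret of a regularized estimator by the squared
Hellinger distance between the outputs, times logarithmic factors. Chen and Wu
\cite{CW} removed the regularization for light-tailed scalar priors. They showed
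that a factor diverging with vanishing mismatch is unavoidable, even for bounded
priors, and that the loss can be polynomial under moment conditions alone. We
show that a mismatched channel incurs no such loss, under only a second moment.
Chen \cite{C} bounded the risk of mismatched posterior means through prior
variances, and Sprungk \cite{S} proved local stability of the posterior at a
fixed observation. For diffusion models, Brosse and Dalalyan \cite{BD} and Gao
and Jiao \cite{GJ} obtained distribution-free bounds on derivatives of the
matched estimator. In particular, \cite{GJ} shows that the mean squared
Frobenius norm of the posterior noise covariance has worst-case order $d^{3/2}$.
Our bounds concern a finite mismatch under a power constraint.

Some of our tools have precedents in these papers. Posterior exponential moments
of the noise, and mixtures of a Gaussian with a codebook, both appear in
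\cite{GJ}; see also the random codebook of Xun and Price discussed there. The
Hellinger bound on a difference of posterior means is from \cite{F}. Our blind
estimator is Le Cam's one-step estimator with sample splitting \cite{Sch,vdV}.
The main new step is identity \eqref{eq:identity}. It expresses the mismatch
through a change of gain for small outputs and, as in de Bruijn's identity,
through a change of noise level for large outputs.

\section{Setup}
We observe
\begin{equation}
Y_n=aX_n+V_n,
\end{equation}
where $a>0$ is unknown, the inputs $X_n\in\R^d$ are i.i.d.\ with a known
distribution, and the $V_n\sim\mathcal N(0,\sigma_v^2I_d)$ are i.i.d.\ and
independent of the inputs. The $d$ symbols within a block may be arbitrarily
dependent, subject to the power constraint
\begin{equation}\label{eq:power}
\E|X|^2\le d\sigma_x^2 .
\end{equation}
The model of \cite{F} is the case $d=1$.

Let $\E_t$ denote expectation when the gain is $t$, let $\E=\E_a$, and let
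$\phi_t(y)=\E_t[X|Y=y]$. The receiver forms an estimate $b>0$ of $a$ from
$Y^{n-1}=(Y_1,\dots,Y_{n-1})$ and outputs $\phi_b(Y_n)$.

For $d=1$ we use the Fisher informations of \cite{F}. The output information is
$J(Y;a)$. The information in the posterior is the random variable
$J(X;a\|Y)=\Var(XV/\sigma_v^2\,|\,Y)$, and its mean is $J(X;a|Y)$.

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and
$A\asymp B$ if $A\lesssim B\lesssim A$. Also, $\ln_+t=\max\{0,\ln t\}$.

\section{Absolute Regret}
\subsection{Deviation Analysis}
The absolute regret is the excess mean square error of $\phi_b$ over $\phi_a$.
By orthogonality it equals
\[
R(b,a)=\E|\phi_b(Y)-\phi_a(Y)|^2 .
\]
For scalar zero-mean inputs, the bound of \cite{F} reads
\begin{equation}\label{eq:old}
R(b,a)\le(b-a)^2\,\E\Big[\Big(6\sigma_x^2+\frac{8Y^2}{a^2}\Big)J(X;a\|Y)\Big]
+o\big((b-a)^2\big).
\end{equation}
Let $R^*$ be the supremum of $R(b,a)/(d\sigma_x^2)$ over all inputs that satisfy
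\eqref{eq:power}, and put
\[
\eps=\frac{|b-a|}{b},\qquad s=\frac{b^2\sigma_x^2}{\sigma_v^2},\qquad
\kappa=\sqrt{d+\ln_+(1/s)} .
\]

\begin{theorem}\label{th:abs}
For all $d\ge1$ and all $a,b,\sigma_x,\sigma_v>0$,
\begin{equation}\label{eq:main}
\eps^2+\min\{\eps^2\kappa,\,1/s,\,1\}\ \lesssim\ R^*\ \lesssim\
\eps^2+\min\{\eps^2\kappa,\,1/s\}.
\end{equation}
For $d=1$ the left side is also an upper bound, that is,
\begin{equation}\label{eq:scalar}
R^*\asymp\eps^2+\min\Big\{1,\ \eps^2\sqrt{1+\ln_+(1/s)}\Big\}.
\end{equation}
Eq.~\eqref{eq:scalar} remains true if only symmetric inputs are allowed.
\end{theorem}
\begin{proof}
The upper bounds are proved in Appendix~A and the lower bound in Appendix~B.
\end{proof}

The two sides of \eqref{eq:main} agree whenever $\eps^2\kappa\le1$ or $s\ge1$.
In the remaining case the worst regret is already at least a constant fraction
of the signal power. There we determine its order only for $d=1$.

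For small mismatch, the theorem says that $R^*\asymp\eps^2\kappa$. Thus a high
SNR does not amplify a relative gain error. A low SNR amplifies it by
$\sqrt{\ln(1/s)}$, and sparse inputs attain this. Dependence within a block
amplifies it by $\sqrt d$, and codes near their decoding threshold attain this.
At a fixed SNR, a relative gain accuracy of order $d^{-1/4}$ is therefore
necessary and sufficient to keep the regret small for every input.

\begin{corollary}\label{cor:fir}
Let $Y=HX+V\in\R^d$ for a matrix $H$, and let $\phi_H$ be the MMSE estimator
for this channel. Suppose that $|(\hat H-H)x|\le\eps|\hat Hx|$ for all $x$, where
$\eps\le1$, and that $\E|\hat HX|^2\le\sigma_v^2S$. Then
\[
\E\big|\hat H\big(\phi_{\hat H}(Y)-\phi_H(Y)\big)\big|^2\lesssim
\eps^2\sigma_v^2S\sqrt{d+\ln_+(1/S)} .
\]
\end{corollary}
\begin{proof}
This is shown at the end of Appendix~A.
\end{proof}

For an FIR channel, let $H$ and $\hat H$ be the full convolution matrices of the
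true and estimated responses. Let $\mathsf H$ and $\hat{\mathsf H}$ be the
frequency responses, with $\hat{\mathsf H}$ nowhere zero. By Parseval's identity
one may take $\eps=\max|1-\mathsf H/\hat{\mathsf H}|$, and dividing the bound by
$\min|\hat{\mathsf H}|^2$ bounds the regret in $X$. By Theorem~\ref{th:abs},
single-tap channels already require the square-root factor.

For an individual scalar input we can replace the coefficient in \eqref{eq:old}
by the exact one.

\begin{lemma}\label{lem:exact}
Let $d=1$ and $\E X^2<\infty$. Then $K(a)=\E(\partial_a\phi_a(Y))^2$ is finite,
and $R(b,a)/(b-a)^2\to K(a)$ as $b\to a$.
\end{lemma}
\begin{proof}
The proof is in Appendix~C.
\end{proof}

Since $\partial_a\phi_a(Y)=\Cov(X,XV/\sigma_v^2\,|\,Y)$, we have
\begin{equation}\label{eq:cs}
(\partial_a\phi_a(Y))^2\le\E[X^2|Y]\,J(X;a\|Y).
\end{equation}
For zero-mean inputs, $\E[X^2|Y]\le3\sigma_x^2+4Y^2/a^2$ by \cite{F}. Hence
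$K(a)$ never exceeds half of the coefficient in \eqref{eq:old}.

\subsection{Efficient Channel Estimation}
Now let $b=A_n(Y^{n-1})$. Assuming that an unbiased efficient $A_n$ exists,
\cite{F} bounds the expected regret by the coefficient in \eqref{eq:old} divided
by $(n-1)J(Y;a)$. The next result drops this assumption and gives the optimal
constant.

\begin{theorem}\label{th:blind}
Let $d=1$ and $0<\E X^2<\infty$. Then $0<J(Y;a)<\infty$, and there are channel
estimators $A_n$ such that, for every $a>0$,
\begin{equation}\label{eq:blind}
\lim_{n\to\infty}n\,\E R(A_n(Y^{n-1}),a)=\frac{K(a)}{J(Y;a)} .
\end{equation}
Conversely, all estimators $\hat X_n=\hat X_n(Y^n)$ satisfy
\begin{equation}\label{eq:converse}
\lim_{r\downarrow0}\ \liminf_{n\to\infty}\ \sup_{|t-a|\le r}
n\,\E_t\big(\hat X_n-\phi_t(Y_n)\big)^2\ge\frac{K(a)}{J(Y;a)} .
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~D.
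\end{proof}

The expectation in \eqref{eq:converse} is the excess mean square error of
$\hat X_n$. So, to first order and in the local minimax sense, nothing is lost
by estimating the channel first and the input second.

\section{Relative Regret}
\subsection{Deviation Analysis}
Throughout this section $d=1$ and $X$ is not almost surely zero. The relative
regret of \cite{F} is
\[
RR(b,a)=\E\left[\frac{(\phi_b(Y)-\phi_a(Y))^2}{\E_b[X^2|Y]+\E_a[X^2|Y]}\right].
\]
It is bounded there by $(b-a)^2J(X;a|Y)+o((b-a)^2)$.

\begin{theorem}\label{th:rel}
For all $a,b,\sigma_x,\sigma_v>0$,
\begin{equation}\label{eq:rel}
\sup_{\E X^2\le\sigma_x^2}RR(b,a)\asymp(b-a)^2
\min\Big\{\frac1{\max\{a,b\}^2},\ \frac{\sigma_x^2}{\sigma_v^2}\Big\}.
\end{equation}
Moreover, every input, even one of infinite power, satisfies
$RR(b,a)\lesssim(b-a)^2/\max\{a,b\}^2$ and
\[
\lim_{b\to a}\frac{RR(b,a)}{(b-a)^2}=K_r(a):=
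\E\left[\frac{(\partial_a\phi_a(Y))^2}{2\,\E[X^2|Y]}\right].
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~C.
\end{proof}

Hence the relative gain error alone controls the relative regret, whatever the
input and the noise level.

\subsection{Efficient Channel Estimation}
\begin{lemma}\label{lem:relblind}
If $\E X^2<\infty$, the estimators of Theorem~\ref{th:blind} also satisfy
\[
\lim_{n\to\infty}n\,\E\,RR(A_n(Y^{n-1}),a)=\rho^*(a):=\frac{K_r(a)}{J(Y;a)} .
\]
\end{lemma}
\begin{proof}
The proof is in Appendix~D.
\end{proof}

\subsection{Regret Scalar}
The regret scalar of \cite{F} is $\rho(a)=J(X;a|Y)/J(Y;a)$. It obeys the
trade-off $(\rho(a)+1)J(Y;a)=\sigma_x^2/\sigma_v^2$. The exact constant
$\rho^*(a)$ is smaller, and it obeys a trade-off that involves neither the input
power nor the noise power.

\begin{lemma}\label{lem:trade}
For every input of finite power, $\rho^*(a)\le\rho(a)/2$ and
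$\rho^*(a)J(Y;a)\le6/a^2$.
\end{lemma}
\begin{proof}
The proof is in Appendix~E.
\end{proof}

\begin{example}[Gaussian Input]
Let $X\sim\mathcal N(0,\sigma_x^2)$ and $s_a=a^2\sigma_x^2/\sigma_v^2$. Then
$\phi_a(y)=s_ay/(a(1+s_a))$ and $J(Y;a)=2s_a^2/(a^2(1+s_a)^2)$. Differentiating,
and using $\E[X^2|Y]\ge\phi_a(Y)^2$, we get
\[
\frac{K(a)}{J(Y;a)}=\sigma_x^2\,\frac{(1-s_a)^2}{2s_a(1+s_a)},\qquad
\rho^*(a)\le\frac{(1-s_a)^2}{4s_a^2}.
\]
For $s_a\ge1$ these are at most $\sigma_x^2/2$ and $1/4$. The corresponding
constants in \cite{F} are at least $3\sigma_x^2(s_a+1/s_a)$ and exactly
$(s_a+1/s_a)/2$. Both grow without bound as the SNR increases.
\end{example}

\section{Recap and Conclusion}
For the scalar channel we found the worst-case absolute and relative regret, up
to universal constants, at every mismatch and every SNR. We also found the
optimal leading constant of absolute regret under blind estimation. For blocks,
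the sensitivity to a small channel error is governed by $\sqrt{d+\ln_+(1/s)}$,
and the upper bound covers FIR channels. Two questions remain: the order of
$R^*$ for long blocks when $\eps^2\kappa>1$ and $s<1$, and the analogue of
Theorem~\ref{th:blind} for an unknown impulse response.

\section*{Appendix}
By rescaling we take $\sigma_v=1$. Throughout, $Z$ is a standard Gaussian
vector, independent of the input, and $\nu$ is its density. Other notation is
local to each subsection.

\subsection*{A. Proof of the Upper Bounds in Theorem~\ref{th:abs}, and of
Corollary~\ref{cor:fir}}
Both results follow from a comparison of two coupled inputs.

\begin{proposition}\label{prop:key}
Let $\theta,\theta'$ be random vectors in $\R^d$ and let $h=\theta'-\theta$.
Suppose that, for some $0<\delta\le1$ and $S>0$,
\[
|h|\le\delta\max\{|\theta|,|\theta'|\}\ \text{ a.s.},\qquad
\E\max\{|\theta|,|\theta'|\}^2\le S .
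\]
Let $m(y)=\E[\theta\,|\,\theta+Z=y]$, $m'(y)=\E[\theta'\,|\,\theta'+Z=y]$, and
$F=\E|m(\theta+Z)-m'(\theta+Z)|^2$. Then
\begin{enumerate}
\item[(i)] $F\lesssim\delta^2S\sqrt{d+\ln_+(1/S)}$;
\item[(ii)] $F\lesssim\delta^2S+d$;
\item[(iii)] $F\lesssim S$ if $d=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Replacing $(\theta,\theta')$ by $(0,0)$ outside a large ball preserves the
hypotheses. As the ball grows, the output densities and posterior means converge
pointwise. By Fatou's lemma we may therefore assume that $\theta$ and $\theta'$
are bounded. All integrations by parts below are then justified by Gaussian
decay.

{\em Step 1: Notation.} Put
\begin{gather*}
p=\nu(y-\theta),\quad q=\nu(y-\theta'),\quad U=\ln(p/q),\quad
\eta=\min\{1,|U|\},\\
f(y)=\E p,\quad g(y)=\E q,\quad u=\ln(f/g),\quad x=\min\{1,|u|\}.
\end{gather*}
For a function $G$ of $(\theta,\theta',y)$, write $\av G=\E\int G\,dy$. Since
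$m-m'=\nabla u$, we have $F=\int f|\nabla u|^2$.

The phrase ``under $p$'' means that $(\theta,\theta')$ is fixed and
$y=\theta+Z$. Likewise, ``under $q$'' means $y=\theta'+Z$. In these two cases
$U=\pm|h|^2/2-h\cdot Z$. So in both, with $\xi$ the standard normal component of
$Z$ along $h$,
\begin{equation}\label{eq:eta}
\eta\le\min\{1,|h|\}\,(1+|\xi|).
\end{equation}
Note that $|f-g|/(f+g)=\tanh(|u|/2)\asymp x$ and $|p-q|\le(p+q)\eta$. The
log-sum inequality and Jensen's inequality give, respectively,
\begin{gather}
\int(f+g)x^2\lesssim\int(f-g)u\le\av{(p-q)U}=\E|h|^2\le\delta^2S,
\label{eq:dp2}\\
(f+g)x^3\lesssim\E[(p+q)\eta^3]\quad\text{for each }y.\label{eq:dp3}
\end{gather}
Similarly, $\int fu\le\av{pU}\le\delta^2S/2$.

{\em Step 2: An identity.} Let $\Lambda=\ln_+(1/S)$, $r=16\sqrt{d+\Lambda}$, and
$\chi(y)=\min\{1,(2-|y|/r)_+\}$. Define the operator
$\mathcal LG=\Delta G+\chi\dv(yG)$. The function
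\[
\Phi=uf+(1-e^u)g=fu-f+g\ge0
\]
has gradient $u\nabla f+(1-e^u)\nabla g$. Therefore
\[
\mathcal L\Phi=u\,\mathcal Lf+(1-e^u)\,\mathcal Lg+f|\nabla u|^2 .
\]
With $z=y-\theta$, direct differentiation gives $\mathcal Lp=-pB$, where
\begin{equation}\label{eq:B}
B=\chi\,(y\cdot z-d)-(|z|^2-d)=\chi\,\theta\cdot z-(1-\chi)(|z|^2-d).
\end{equation}
Define $B'$ in the same way from $\theta'$. Integrating over $y$, we obtain
\begin{equation}\label{eq:identity}
F=-\int\Phi\;y\cdot\nabla\chi+\av I,\qquad I=upB-(e^u-1)qB'.
\end{equation}
Since $|y\cdot\nabla\chi|\le2$, the first term is at most $\delta^2S$. For (i)
it remains to show that $\av{|I|}\lesssim r\delta^2S$.

{\em Step 3: Moments of $B$.} Work under $p$. Let $\beta=|B|/r$, let
$N=|Z|^2-d$, and let $\zeta$ be the component of $Z$ along $\theta$. If
$|\theta|>4r$ and $\chi(y)\ne0$, then $|Z|\ge|\theta|/2>2r$, so
$|\theta\cdot Z|\le2|Z|^2\le4N$. If $|\theta|$ and $|Z|$ are both below $r/2$,
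then $\chi(y)=1$. Hence, for every $\theta$,
\[
\beta\le\min\{4,|\theta|/r\}\,|\zeta|
+\frac{4|N|}{r}\,\ind\{\max(|\theta|,|Z|)\ge r/2\}.
\]
The variables $\zeta$ and $N/\sqrt d$ are sub-exponential, uniformly in $d$. So
there is a universal $c>0$ with $\|e^{c\beta}\|_{12}\lesssim1$. Put
$\tilde\beta=\beta e^{c\beta}$. We also have
$\Prob(|Z|\ge r/2)\le2^{d/2}e^{-r^2/16}\le e^{-15(d+\Lambda)}$. By H\"older's
inequality,
\[
\|\tilde\beta\|_6^3\lesssim\|\beta\|_{12}^3
\lesssim\min\{1,|\theta|/r\}^3+\Prob(|Z|\ge r/2)^{1/8}
\lesssim\min\{1,|\theta|/r\}^3+\frac{\min\{1,S\}}{r^2}.
\]
Let $w(y)=\max\{r,|y|\}$, so that $\|w^2\|_2\lesssim r^2+|\theta|^2$. By
Cauchy--Schwarz, $\int p\tilde\beta^3w^2dy\lesssim|\theta|^2+S$. The same holds
under $q$ for $\beta'=|B'|/r$ and $\tilde\beta'=\beta'e^{c\beta'}$. Thus
\begin{equation}\label{eq:m1}
\av{(p\tilde\beta^3+q\tilde\beta'^3)w^2}\lesssim S .
\end{equation}

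{\em Step 4: A weighted estimate.} We claim that
\begin{equation}\label{eq:m2}
\av{(p+q)\eta^3/(\delta w)}\lesssim\delta^2S .
\end{equation}
If $\delta>1/2$, then $\eta^3/(\delta w)\le\eta^2$, and \eqref{eq:eta} suffices.
If $\delta\le1/2$, then $|h|\le2\delta\min\{|\theta|,|\theta'|\}$. Under either
$p$ or $q$, this gives $|h|\le2\delta(|y|+|Z|)$. So
\[
\eta^3/(\delta w)\le2|h|^2(1+|\xi|)^3(1+|Z|/r),
\]
and \eqref{eq:m2} follows. Now use the elementary inequality
$x^2\tilde\beta\le x^3/(\delta w)+\delta^2w^2\tilde\beta^3$. Because $w$ depends
only on $y$, we can combine \eqref{eq:dp3}, \eqref{eq:m1} and \eqref{eq:m2} to
get
\begin{equation}\label{eq:m3}
\av{x^2(p\tilde\beta+q\tilde\beta')}\lesssim\delta^2S .
\end{equation}

{\em Step 5: The region $|u|\le1$.} Here $x=|u|$, and
$I=u(pB-qB')-(e^u-1-u)qB'$. The second term is at most $rx^2q\beta'$ in absolute
value, which \eqref{eq:m3} controls. For the first term, write
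\[
pB-qB'=(p-q)_+B-(q-p)_+B'+\min\{p,q\}(B-B').
\]
By \eqref{eq:B}, $B-B'=\chi\,y\cdot h+2U$. We also have $\chi|y|\le2r$,
$(p-q)_+\le p\eta$, $(q-p)_+\le q\eta$, and $\min\{p,q\}|U|\le|p-q|$. Hence
\begin{align*}
|u(pB-qB')|/r&\lesssim x\,\big[p\eta(1+\beta)+q\eta(1+\beta')+p|h|\big]\\
&\lesssim(p+q)x^2+p\eta^2(1+\beta)^2+q\eta^2(1+\beta')^2+p|h|^2 .
\end{align*}
Each term integrates to $O(\delta^2S)$, by \eqref{eq:eta}, \eqref{eq:dp2} and
the bounded fourth moments of $\beta$ and $\beta'$.

{\em Step 6: The region $|u|>1$.} Here $x=1$, and
$|I|/r\le p|u|\beta+q|e^u-1|\beta'$. Distinguishing $c\beta'\le u$ from
$c\beta'>u$ gives
\[
q|e^u-1|\beta'\le c^{-1}qe^uu\,\ind\{u>1\}+q\tilde\beta'.
\]
For $u>1$ we have $\E[qe^uu]=fu\lesssim(f-g)u$. So \eqref{eq:dp2} and
\eqref{eq:m3} control this term.

For the other term, use $t\beta\le e^t+\beta^2$, which holds for all real $t$.
Take $t=-u$ when $u<-1$, and $t=u-U$ when $u>1$. This yields
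\[
p|u|\beta\le pe^{-u}+qe^u+p(\beta+\beta^2)+p(U-1)_+\beta .
\]
The first two terms average to $g+f$, and \eqref{eq:dp2} applies on this region.
For the third, $\beta+\beta^2\lesssim\tilde\beta$, and \eqref{eq:m3} applies.
For the last, $(U-1)_+\le|h|^2(1+\xi^2)$ under $p$, so its integral is
$O(\E|h|^2)$. This proves (i).

{\em Step 7: Parts (ii) and (iii).} Let $t=|y-\theta'|^2/4-(d/2)\ln2$, so that
$\av{qe^t}=1$. The inequality $te^u\le ue^u-e^u+e^t$ gives
$\av{qe^ut}\le\int fu$. By Jensen's inequality,
\[
\int f|m'-y|^2\le\av{qe^u|y-\theta'|^2}\le2\delta^2S+2d\ln2 .
\]
Also $\int f|m-y|^2\le d$. This proves (ii), and it proves (iii) when $S\ge1$.

Let $d=1$ and $S<1$. Since $q$ is a decreasing function of $(y-\theta')^2$,
Chebyshev's association inequality gives $(m'(y)-y)^2\le\E(y-\theta')^2$. Thus
$|m'(y)|\le2|y|+1$. We have $p\le eq+p\eta^2$ and $\int gm'^2\le S$. So, by
\eqref{eq:eta},
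\[
\int fm'^2\le eS+\av{p\eta^2(2|y|+1)^2}
\lesssim S+\E[\min\{1,h^2\}(1+\theta^2)]\lesssim S .
\]
Together with $\int fm^2\le S$, this proves (iii).
\end{proof}

For Corollary~\ref{cor:fir}, take $\theta=HX$ and $\theta'=\hat HX$. Then
$\hat H(\phi_{\hat H}-\phi_H)(Y)=m'(Y)-m(Y)-\E[h|Y]$, and therefore
\begin{equation}\label{eq:reduce}
\E|\hat H(\phi_{\hat H}(Y)-\phi_H(Y))|^2\le2F+2\E|h|^2 .
\end{equation}
Since $|\theta|\le2|\theta'|$, part (i) applies with $\delta=\eps$ and with $4S$
in place of $S$. This proves the corollary.

For Theorem~\ref{th:abs}, take $H=aI_d$, $\hat H=bI_d$,
$\delta=|b-a|/\max\{a,b\}$ and $S=\max\{a,b\}^2d\sigma_x^2\ge s$. Divide
\eqref{eq:reduce} by $b^2d\sigma_x^2$. Parts (i) and (ii) give
$R^*\lesssim\eps^2\kappa$ and $R^*\lesssim\eps^2+1/s$. For $d=1$, part (iii)
gives $R^*\lesssim\max\{a,b\}^2/b^2\le(1+\eps)^2$. These are the claimed upper
bounds. For $d=1$, the left side of \eqref{eq:main} has the order
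\eqref{eq:scalar}, because $\kappa=1$ when $s\ge1$. \qed

\subsection*{B. Proof of the Lower Bound in Theorem~\ref{th:abs}}
We first show that $R^*\ge\eps^2$. Let $X\sim\mathcal N(0,v^2I_d)$ with
probability $\alpha=\sigma_x^2/v^2$, and let $X=0$ otherwise. Under gain $t$,
the posterior odds of the Gaussian component are
\[
\frac{\alpha}{1-\alpha}(1+t^2v^2)^{-d/2}
\exp\Big(\frac{t^2v^2|y|^2}{2(1+t^2v^2)}\Big).
\]
On that component, $Y=\sqrt{1+a^2v^2}\,G$ with $G$ standard Gaussian. For fixed
$G\ne0$ and $v\to\infty$, the odds diverge and $\phi_t(Y)/v\to aG/t$. Fatou's
lemma gives $\liminf R(b,a)\ge\eps^2d\sigma_x^2$.

This proves the lower bound if $\eps>1/3$, or if $\kappa$ is below any fixed
universal constant. So assume that $0<\eps\le1/3$ and that $\kappa$ is large.
Put
\[
\lambda=b/a,\qquad\delta=|\lambda-1|\le1/2,\qquad S=a^2d\sigma_x^2,\qquad
\Lambda=\ln_+(1/S).
\]
Then $\delta\asymp\eps$, $S\asymp ds$, and $\kappa^2\asymp d+\Lambda$. For
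$\theta=aX$, let $m_t(y)=\E[\theta\,|\,t\theta+Z=y]$. We must show that
\begin{equation}\label{eq:goal}
\mathcal R:=\sup_{\E|\theta|^2\le S}\E|(m_\lambda-m_1)(\theta+Z)|^2
\gtrsim\min\{\delta^2S\kappa,\,d,\,S\}.
\end{equation}
The next proposition treats a mismatch large enough to change the posterior
substantially. Smaller mismatches will be reduced to this case.

\begin{proposition}\label{prop:lower}
There are universal constants $C_0,K_0\ge1$ with the following property. For
sufficiently large $\kappa$, there are numbers $\alpha,\mu,M$, depending only on
$d$ and $S$, with
\[
M\ge\mu\asymp\kappa,\qquad\alpha M^2\asymp S,\qquad\alpha\mu^2\gtrsim\min\{S,d\}.
\]
For each $\gamma\in[1/2,3/2]$ with $\Gamma:=(\gamma-1)^2M^2\ge K_0^2$, some
input with $\E|\theta|^2\le S/4$ satisfies
\begin{equation}\label{eq:big}
\E\big[|(m_\gamma-m_1)(\theta+Z)|^2\,\ind_{\mathcal E}\big]
\gtrsim\alpha\mu\min\{\mu,\Gamma\},
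\end{equation}
where $\mathcal E=\{|\theta|\le2M,\ |\theta\cdot Z|\le C_0M\}$.
\end{proposition}

\begin{proof}
Fix a unit vector $\mathbf e$, and write $Z_0=\mathbf e\cdot Z$ and $Y=\theta+Z$.

{\em Case $\Lambda>d$: a sparse input.} Here $S$ is small. Define $M=\mu\ge2$ by
$8\mu^2e^{-\mu^2/2}=S$, so that $\mu^2\asymp\Lambda$. Let $\theta$ take the
values $-\mu\mathbf e,0,\mu\mathbf e$ with probabilities proportional to
$e^{-\mu^2/2},1,e^{-\mu^2/2}$. Put $\alpha=\Prob(\theta=\mu\mathbf e)$. The
conditions on the parameters and on the power hold.

Consider the event that $\theta=\mu\mathbf e$ and
$0\le Z_0\le\min\{1,\Gamma/(8\mu)\}$. It is contained in $\mathcal E$, and its
probability is of order $\alpha\min\{1,\Gamma/\mu\}$. Under gain $t$, the
posterior odds of $\mu\mathbf e$ against $0$ are
$\exp(t\mu Z_0-(t-1)^2\mu^2/2)$. For $t=1$ they are at least $1$, while the odds
of $-\mu\mathbf e$ are at most $e^{-2\mu^2}$. So
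$\mathbf e\cdot m_1(Y)\ge\mu/3$. For $t=\gamma$ they are at most
$e^{-\Gamma/4}$, so $\mathbf e\cdot m_\gamma(Y)\le\mu/6$ if $K_0\ge3$. This
proves \eqref{eq:big}.

{\em Case $\Lambda\le d$: a coded input.} Here $d$ is large. With a large
universal constant $L_0$, put
\[
\mu=\sqrt d,\qquad M^2=\max\{S/8,\,L_0d\},\qquad\alpha=S/(8M^2).
\]
Draw $c_1,\dots,c_N$ independently from the standard Gaussian law on
$\mathbf e^\perp$, conditioned on $|c_j|^2\le2d$. By Markov's inequality, the
conditioning increases the density by a factor of at most $2$. The size $N$ is
chosen below. Give $\theta$ the distribution
\[
(1-\alpha)\,\delta_0+\frac\alpha2\,\mathcal N(M\mathbf e,I_d)
+\frac\alpha{2N}\sum_{j=1}^N\delta_{M\mathbf e+c_j},
\]
where $\delta_x$ is the point mass at $x$. Its power is at most
$\alpha(M^2+2d)\le S/4$. It suffices to prove \eqref{eq:big} on average over the
codebook. We keep only the contribution of the third component, and by symmetry
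we take $\theta=M\mathbf e+c$ with $c=c_1$.

Let $\mathcal A$ be the event that $|Z_0|\le C_1$ and that each of $|c|^2-d$,
$|Z|^2-d$ and $c\cdot Z$ is at most $C_1\sqrt d$ in absolute value. By
Chebyshev's inequality, $\Prob(\mathcal A)\ge1/2$ for a universal $C_1\ge1$.
Also $\mathcal A\subset\mathcal E$ with $C_0=2C_1$.

Let $T_t$ and $G_t$ be the prior weight times the likelihood of $Y$ under gain
$t$, for the true atom and for the Gaussian component, respectively. Then
\[
i_t:=\ln\frac{NT_t}{G_t}=\frac d2\ln(1+t^2)
+\frac{|Y-tM\mathbf e|^2}{2(1+t^2)}-\frac{|Y-t\theta|^2}2
\]
does not depend on $N$. On $\mathcal A$ we have $|c+Z|^2=2d+O(\sqrt d)$, and so
$i_1=(d/2)\ln2+O(\sqrt d)$. Put $\omega=(1+\gamma^2)/2\ge5/8$. Expanding the
squares, we find that on $\mathcal A$,
\begin{align*}
i_\gamma-i_1&=\frac d2\Big(\ln\omega+\frac1\omega-1\Big)
+\frac\Gamma{4\omega}-\frac\Gamma2-\frac{(\gamma-1)^2|c|^2}2+O(\sqrt\Gamma)\\
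&\le-\frac\Gamma{10}+O\Big(\frac\Gamma{L_0}+\sqrt\Gamma\Big)\le-\frac\Gamma{20},
\end{align*}
once $L_0$ and $K_0$ are large.

Let $\ell=\min\{\Gamma/40,\sqrt d\}\ge2$. On $\mathcal A$, the value $i_1$ lies
in a fixed interval of positive numbers of length $O(\sqrt d)$. Consecutive
values of $\ln N$ differ by less than $1$. So this interval is covered by
$O(\sqrt d/\ell)$ intervals of the form $[\ln N,\ln N+\ell]$. We can therefore
choose $N$ so that
\[
\mathcal A'=\mathcal A\cap\{\ln N\le i_1\le\ln N+\ell\}
\]
has probability $\gtrsim\ell/\sqrt d$. On $\mathcal A'$ we have $T_1\ge G_1$ and
$T_\gamma\le e^{-\Gamma/40}G_\gamma\le G_\gamma/12$.

Fix $(c,Z)\in\mathcal A'$, and let $w_t$ be the posterior probability of the
true atom under gain $t$. Then $w_\gamma\le1/12$. To bound $w_1$ from below, we
estimate the remaining weights at gain $1$. For $j\ge2$, the mean of
$\nu(c+Z-c_j)$ over $c_j$ is at most $2\sqrt2$ times the $\mathcal N(0,2I_d)$
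density at $c+Z$. So the other codewords have expected total weight at most
$3G_1$. The ratio of the weight of the atom at $0$ to $G_1$ is at most
\[
(2/\alpha)\,2^{d/2}\exp\big(|c+Z|^2/4-|Y|^2/2\big).
\]
Here $1/\alpha\le8L_0de^d$, because $S\ge e^{-d}$, and
$|Y|^2\ge(M-C_1)^2\ge L_0d/2$. So the ratio is at most $1$ for large $L_0$.
Jensen's inequality now gives $\E[w_1|c,Z]\ge T_1/(T_1+5G_1)\ge1/6$.

Let $c_\perp$ be the component of $c$ orthogonal to the span of $\mathbf e$ and
$Y$. On $\mathcal A$,
\[
|c_\perp|^2=|c|^2-\frac{(c\cdot(c+Z))^2}{|c+Z|^2-Z_0^2}
=\frac d2+O(\sqrt d)\ge\frac d4 .
\]
Put $v=c_\perp/|c_\perp|$. The posterior mean of the Gaussian component lies in
the span of $\mathbf e$ and $Y$, so it contributes nothing to $v\cdot m_t(Y)$.
Reflecting $c_2,\dots,c_N$ in $v^\perp$ preserves their joint law and all
posterior weights, and it reverses the sign of their contribution. Therefore
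\[
\E[v\cdot(m_1-m_\gamma)(Y)\,|\,c,Z]=|c_\perp|\,\E[w_1-w_\gamma\,|\,c,Z]
\ge\sqrt d/24 .
\]
By Jensen's inequality, the codebook average of the left side of \eqref{eq:big}
is at least $(\alpha/2)\Prob(\mathcal A')\,d/576\gtrsim\alpha\ell\sqrt d$. This
proves \eqref{eq:big}.
\end{proof}

We now prove \eqref{eq:goal}. If $\delta M\ge K_0$, take $\gamma=\lambda$ in
Proposition~\ref{prop:lower}. This gives
$\mathcal R\gtrsim\alpha\mu\min\{\mu,\delta^2M^2\}$.

Otherwise, let $k$ be the least positive integer with $|\lambda^k-1|M\ge K_0$,
and take $\gamma=\lambda^k$. Since $\kappa$ is large, we may assume
$M\ge6K_0$. Then $|\gamma-1|M\le3K_0$, $\gamma\in[1/2,3/2]$, and
$k\delta M\le6K_0$. Take the input that Proposition~\ref{prop:lower} provides
for $\gamma$. For $t=\lambda^j$ with $0\le j<k$, on the event $\mathcal E$,
\[
\frac{\nu(Y-t\theta)}{\nu(Y-\theta)}
=\exp\Big((t-1)\,\theta\cdot Z-\frac{(t-1)^2|\theta|^2}2\Big)
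\ge e^{-C_0K_0-2K_0^2}.
\]
Changing measure, we obtain
\[
\E\big[|(m_{\lambda t}-m_t)(\theta+Z)|^2\ind_{\mathcal E}\big]
\lesssim\E|(m_{\lambda t}-m_t)(t\theta+Z)|^2\le4\mathcal R .
\]
The last step holds because $t\theta$ is an admissible input in \eqref{eq:goal}
and $t\ge1/2$. Summing over $j$ by Minkowski's inequality and using
\eqref{eq:big}, we get $\alpha\mu\lesssim k^2\mathcal R$. Hence
$\mathcal R\gtrsim\alpha\mu\delta^2M^2$.

In both cases $\mathcal R\gtrsim\min\{\alpha\mu^2,\delta^2\alpha M^2\mu\}$,
which implies \eqref{eq:goal}. For $d=1$ the coded input is never needed, and
the other two inputs are symmetric. \qed

\subsection*{C. Proof of Lemma~\ref{lem:exact} and Theorem~\ref{th:rel}}
Let $d=1$, $\theta=aX$, $Y=\theta+Z$, $\lambda=b/a$ and $\delta=|\lambda-1|$.
Fix $y$. Let $\mathsf E_t$ denote expectation over $\theta$ given
$t\theta+Z=y$, and put $z=y-\theta$. Define
\[
D=\mathsf E_\lambda\theta-\mathsf E_1\theta,\qquad
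Q=\mathsf E_\lambda\theta^2+\mathsf E_1\theta^2,\qquad
L=1+\ln\mathsf E_1e^{z^2/4}\ge1 .
\]
Evaluated at $y=Y$, these satisfy $a^2R(b,a)=\E D^2$ and $RR(b,a)=\E[D^2/Q]$.
Clearly $D^2\le2Q$. Let $\psi_t$ be the square root of the posterior density
with respect to the prior. As in \cite{F}, Cauchy--Schwarz gives
\begin{equation}\label{eq:hell}
D^2\le\|\theta(\psi_\lambda+\psi_1)\|^2\,\|\psi_\lambda-\psi_1\|^2
\le2Q\,\|\psi_\lambda-\psi_1\|^2,
\end{equation}
with norms in $L^2$ of the prior.

\begin{proposition}\label{prop:point}
If $\delta\le1/64$, then for every input and every $y$,
\[
D^2\lesssim\delta^2L^2(y^2+L)\qquad\text{and}\qquad D^2\lesssim\delta^2L^2Q .
\]
\end{proposition}

\begin{proof}
Let $|t-1|\le\delta$. Since $y-t\theta=tz-(t-1)y$, the posterior at $t$ is the
posterior at $1$ reweighted by $e^{g_t}$, where
\[
g_t=t(t-1)yz-(t^2-1)z^2/2,\qquad|g_t|\le z^2/16+32\delta^2y^2 .
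\]
Jensen's inequality gives $\mathsf E_1z^2\le4L$ and
$\mathsf E_1e^{g_t}\ge\exp(-L/4-32\delta^2y^2)$. Hence
$\mathsf E_te^{z^2/8}\le\exp(2L+64\delta^2y^2)$, and so
\begin{equation}\label{eq:z4}
\mathsf E_tz^4\lesssim(L+\delta^2y^2)^2 .
\end{equation}

If $\delta|y|\ge1$, then
$|D|=|\mathsf E_\lambda z-\mathsf E_1z|\lesssim\sqrt L+\delta|y|\lesssim\delta|y|L$.
If $\delta|y|<1$, then both $z$ and $y-t\theta$ have fourth moment $O(L^2)$
under $\mathsf E_t$, by \eqref{eq:z4}. H\"older's inequality gives
\[
|\partial_t\mathsf E_t\theta|
=\big|\mathsf E_t[(z-\mathsf E_tz)\,\theta\,(y-t\theta)]\big|
\lesssim L(|y|+\sqrt L).
\]
Integrating over $t$ completes the proof of the first bound.

For the second bound there are three cases. If $|y|\ge4\sqrt L$, then
$Q\ge(|y|-2\sqrt L)^2\ge y^2/4$, and the first bound suffices. If
$1/\delta\le|y|<4\sqrt L$, then $D^2\le2Q\le32\delta^2LQ$. If
$|y|<\min\{1/\delta,4\sqrt L\}$, then \eqref{eq:z4} gives
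\[
4\|\partial_t\psi_t\|^2\le\mathsf E_t[\theta^2(y-t\theta)^2]\lesssim L^2 .
\]
So $\|\psi_\lambda-\psi_1\|\lesssim\delta L$, and \eqref{eq:hell} finishes the
proof.
\end{proof}

At $y=Y$ we have $L^3\lesssim\E[e^{Z^2/4}|Y]$. Thus $\E L^2\lesssim1$ for every
input, and $\E[L^2(Y^2+L)]\lesssim1+\E\theta^2$. Proposition~\ref{prop:point}
and dominated convergence now give Lemma~\ref{lem:exact} and the limit in
Theorem~\ref{th:rel}. The proposition also gives $RR\lesssim\delta^2$ for
$\delta\le1/64$. Since $RR\le2$ always, we obtain
$RR\lesssim(b-a)^2/\max\{a,b\}^2$ for all $a$ and $b$.

Next, $\|\psi_\lambda-\psi_1\|^2$ is at most the relative entropy of the true
posterior with respect to the mismatched one. By the chain rule, its mean is at
most the relative entropy of the joint laws, which is $(b-a)^2\E X^2/2$. So
\eqref{eq:hell} gives $RR\le(b-a)^2\sigma_x^2$. This proves the upper bound in
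\eqref{eq:rel}.

For the lower bound, rescale the input so that $\max\{a,b\}=1/2$. Neither side
of \eqref{eq:rel} changes. Let $\alpha=\min\{1,\sigma_x^2\}$. Let $X=\pm1$ with
probability $\alpha/2$ each, and let $X=0$ otherwise. For $0<t\le1/2$ and
$1/2\le y\le1$,
\[
\phi_t(y)=\frac{\alpha e^{-t^2/2}\sinh ty}{1-\alpha+\alpha e^{-t^2/2}\cosh ty}
\asymp\alpha t,\qquad w_t:=\E_t[X^2|Y=y]\asymp\alpha .
\]
Since $y\tanh ty\le t$,
\[
\partial_t\ln\phi_t(y)=y\coth ty-t-w_t(y\tanh ty-t)\ge\frac1t-t\ge\frac3{4t}.
\]
Hence $|\phi_b(y)-\phi_a(y)|\gtrsim\alpha|b-a|$. As
$\Prob(1/2\le Y\le1)\gtrsim1$, we conclude that $RR\gtrsim\alpha(b-a)^2$. \qed

\subsection*{D. Proof of Theorem~\ref{th:blind} and Lemma~\ref{lem:relblind}}
In this subsection constants may depend on $a$ and on the input. Let $f_t$ be
the output density at gain $t$, and let $J(t)=J(Y;t)$.

{\em Regularity.} By Cauchy--Schwarz,
\[
4\big(\partial_t\sqrt{f_t(y)}\big)^2\le\E[X^2(y-tX)^2\nu(y-tX)].
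\]
Both sides are continuous in $t$, and the right side integrates to $\E X^2$ for
every $t$. By the generalized dominated convergence theorem,
$t\mapsto\sqrt{f_t}$ is continuously differentiable in $L^2(dy)$. In particular,
$J$ is finite and continuous, and the score has mean zero. The function
\[
h(t)=\E_te^{-Y^2/2}=2^{-1/2}\,\E e^{-t^2X^2/4}
\]
has a continuous, strictly negative derivative on $(0,\infty)$. Since
$h'(t)^2\le J(t)$, we have $J(t)>0$.

{\em The estimator.} Take two disjoint halves of $Y^{n-1}$, each of size
$k=\lfloor(n-1)/2\rfloor$. For $j=1,2$, let $\tilde a_j$ be the point of
$[1/n,n]$ at which $h$ is closest to the average of $e^{-Y_i^2/2}$ over half
$j$. By Hoeffding's inequality, for large $n$,
\begin{equation}\label{eq:pilot}
\Prob(|\tilde a_j-a|>x)\le2e^{-cnx^2},\qquad0<x\le a/2 .
\end{equation}
Let $g_t=(\partial_t\ln f_t)/J(t)$. Let $g_{t,n}$ be
$g_t\ind\{|g_t|\le n^{1/4}\}$ minus its mean under $f_t$. Define
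\[
\bar a=\frac12\sum_{j=1}^2\Big(\tilde a_j
+\frac1k\sum_{i\in\text{half }3-j}g_{\tilde a_j,n}(Y_i)\Big),\qquad
A_n=\max\{\bar a,1/n\}.
\]

{\em Its error.} Let $t=t_n$ be any sequence with $|t-a|\le n^{-1/3}$. Then
$g_t\sqrt{f_t}\to g_a\sqrt{f_a}$, both pointwise and in $L^2$. The truncated
functions have the same pointwise limit and are dominated by the untruncated
ones. So they converge in $L^2$, and their means tend to zero. Thus
$g_{t,n}\sqrt{f_t}\to g_a\sqrt{f_a}$ in $L^2$. Moreover,
$\|g_{t,n}(\sqrt{f_t}-\sqrt{f_a})\|_2=O(n^{1/4-1/3})$. It follows that
\begin{gather*}
\E(g_{t,n}(Y)-g_a(Y))^2=o(1),\\
\E g_{t,n}(Y)=\int g_{t,n}(\sqrt{f_a}+\sqrt{f_t})(\sqrt{f_a}-\sqrt{f_t})
=(a-t)(1+o(1)).
\end{gather*}
Since the sequence was arbitrary, both statements hold uniformly over
$|t-a|\le n^{-1/3}$.

Apply them conditionally on $\tilde a_j$, which is independent of the other
half. By \eqref{eq:pilot}, $\E(\tilde a_j-a)^2=O(1/n)$. The event
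$|\tilde a_j-a|>n^{-1/3}$ is negligible, because it has probability at most
$2e^{-cn^{1/3}}$, while $\tilde a_j\le n$ and $|g_{t,n}|\le2n^{1/4}$. We obtain
\[
\bar a-a=\frac1{2k}\sum_ig_a(Y_i)+e_n,\qquad\E e_n^2=o(1/n).
\]
So $\sqrt n(\bar a-a)$ converges in law to $\mathcal N(0,1/J(a))$, and its
second moment converges as well. Hence $n(\bar a-a)^2$ is uniformly integrable.
Hoeffding's inequality, applied conditionally on each $\tilde a_j$, also gives
$\Prob(|\bar a-a|>a/64)=O(e^{-cn^{1/3}})$.

{\em Its regret.} On the event $|\bar a-a|\le a/64$ we have $A_n=\bar a$ for
large $n$. By Appendix~C, the ratios $R(A_n,a)/(\bar a-a)^2$ and
$RR(A_n,a)/(\bar a-a)^2$ are bounded on this event, and they tend in probability
to $K(a)$ and $K_r(a)$. Off this event, $RR\le2$, and $R(A_n,a)=O(n^2)$ by
\eqref{eq:scalar} and $A_n\ge1/n$. This proves \eqref{eq:blind} and
Lemma~\ref{lem:relblind}.

{\em The converse.} We use the van Trees inequality \cite{GL}. For $0<r<a$, let
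$w$ be a smooth probability density on $I=[a-r,a+r]$ that vanishes at the
endpoints and has finite Fisher information $J_w$. The inequality states that,
for every statistic $T$ of $Y^{n-1}$ and every continuously differentiable
function $\tau$,
\[
\int_I\E_t(T-\tau(t))^2w(t)\,dt\ge
\frac{\big(\int_I\tau'w\big)^2}{(n-1)\int_IJw+J_w}.
\]
For each $y$, apply it with $T=\hat X_n(Y^{n-1},y)$ and $\tau(t)=\phi_t(y)$.
Multiply by $\min_{t\in I}f_t(y)$ and integrate over $y$. Since $Y_n$ is
independent of $Y^{n-1}$, we get
\[
\liminf_{n\to\infty}\ \sup_{t\in I}\ n\,\E_t(\hat X_n-\phi_t(Y_n))^2\ge
\frac{\int\min_{t\in I}f_t(y)\,\big(\int_I\partial_t\phi_t(y)\,w(t)\,dt\big)^2dy}
{\int_IJw}.
\]
Let $r\downarrow0$. Fatou's lemma and the continuity of $J$ give
\eqref{eq:converse}. \qed

\subsection*{E. Proof of Lemma~\ref{lem:trade}}
Eq.~\eqref{eq:cs} gives $K_r(a)\le J(X;a|Y)/2$, which is the first claim. For
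the second, let $\tilde V=V-\E[V|Y]$. Then $X-\phi_a(Y)=-\tilde V/a$, and so
$\partial_a\phi_a(Y)=-\E[XV\tilde V|Y]/a$. By Cauchy--Schwarz,
\[
a^2(\partial_a\phi_a(Y))^2\le\E[X^2|Y]\;\E[V^2\tilde V^2|Y].
\]
Finally, $\E[V^2\tilde V^2]\le\|V\|_4^2\|\tilde V\|_4^2\le4\,\E V^4=12$. Hence
$K_r(a)\le6/a^2$. \qed

\begin{thebibliography}{11}
\bibitem{F} M. Fozunbal, ``On regret of parametric mismatch in minimum mean
square error estimation,'' arXiv:1006.1382, 2010.
\bibitem{V} S. Verd\'u, ``Mismatched estimation and relative entropy,''
{\em IEEE Trans. Inf. Theory}, vol.~56, no.~8, 2010.
\bibitem{JZ} W. Jiang and C.-H. Zhang, ``General maximum likelihood empirical
Bayes estimation of normal means,'' {\em Ann. Statist.}, vol.~37, no.~4, 2009.
\bibitem{CW} J. Chen and Y. Wu, ``Sharp regret--Hellinger bounds and optimal
rates for Gaussian empirical Bayes via polynomial approximation,''
arXiv:2605.02070, 2026.
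\bibitem{C} J. Chen, ``On the robustness of posterior means,''
arXiv:2303.08653, 2023.
\bibitem{S} B. Sprungk, ``On the local Lipschitz stability of Bayesian inverse
problems,'' arXiv:1906.07120, 2019.
\bibitem{BD} N. Brosse and A. S. Dalalyan, ``Universal local error and realized
amplification for the first-order EDM predictor,'' arXiv:2610.10190, 2026.
\bibitem{GJ} Y. Gao and Y. Jiao, ``Distribution-free regularity bounds for
diffusion models,'' arXiv:2612.37978, 2026.
\bibitem{Sch} A. Schick, ``On asymptotically efficient estimation in
semiparametric models,'' {\em Ann. Statist.}, vol.~14, no.~3, 1986.
\bibitem{vdV} A. W. van der Vaart, {\em Asymptotic Statistics}. Cambridge
University Press, 1998, Sec.~5.7.
\bibitem{GL} R. D. Gill and B. Y. Levit, ``Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound,'' {\em Bernoulli}, vol.~1, 1995.
\end{thebibliography}

\end{document}
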